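\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Cor}[Lemma]{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Relay}{\textit{Relay}}

\title{One Master for Many Schedules of Control Periods:\\ the Price is $1/\e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A master algorithm for a reactive environment hands control to an expert
for a whole period, and it is judged by what the other experts would have
lost in the same periods. Its guarantee therefore refers to one schedule
of periods. We ask how well a single master can do for several schedules
at once. We give a bandit algorithm whose asymptotic regret per round is
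at most $1/\e$ for each of countably many schedules with sublinear
periods, for countably many experts, and in every environment. For $k$
schedules the bound is $(1-1/k)^k$. Both constants are optimal. For
schedules on different time scales we determine the whole set of
attainable regrets; with $n$ experts the minimax value is $(1-1/m)^m$,
where $m=\min\{k,n\}$. Finally, all the regrets can be made to vanish if
and only if any two of the schedules agree outside a set of rounds of
density zero.
\end{abstract}

\section{Introduction}

When actions influence the environment, the merit of an expert may show
only after it has been followed for some time. De Farias and Megiddo
\cite{FM03} therefore followed experts in phases of growing length.
Poland and Hutter \cite{PH05a,PH05b} obtained convergence rates for such
\emph{active experts problems}. They fix a schedule, for instance one
whose $u$th period lasts $\lfloor u^{1/16}\rfloor$ rounds, and treat each
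period as one step of a bandit game. The resulting master is
asymptotically as good as each of countably many experts, with no
assumption on the environment.

In this guarantee the loss of an expert is summed over the periods, and in
each period the expert starts from the history that the master has
produced. So the schedule is both a parameter of the algorithm and part of
the definition of regret. Nothing singles out the exponent $1/16$. Can one
master be good for all exponents, or for all computable schedules? If its
regret cannot vanish for all of them, how small can it be?

Later work has mostly taken a different route. \emph{Policy regret}
\cite{ADT12} compares with an expert that is followed from the first
round. It can be made small only under restrictions on the environment,
such as bounded memory, and then the optimal rates are well understood
\cite{DDKP14,Gan26}; see \cite{LOYZ26} for a recent variant in repeated
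games. With bounded memory and constant experts, all schedules with growing
periods give the same regret up to $o(T)$, so no conflict between them
arises. The closest result we know is due to Arora, Dinitz, Marinov and
Mohri \cite{ADMM18}: sublinear policy regret and sublinear standard regret
can exclude each other. In our terms, periods of length one conflict with
growing periods. Conflicts between planning horizons are also familiar
from discounting \cite{LH14}. We know of no earlier result that determines
the size of the conflict between regrets, or that gives a nontrivial
guarantee for many schedules in unrestricted environments.

In this paper we show that, for losses in $[0,1]$, the price of serving
$k$ schedules is $(1-1/k)^k$ per round in the worst case, and $1/\e$ for
countably many. The upper bound holds however the periods overlap. It
needs only bandit feedback and comes with a square-root convergence rate.
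The lower bound holds for every sequence of actions in a deterministic
environment, so it applies even to a master that knows the environment.

Secondly, for schedules on different time scales we find the exact
trade-off between all pairs of a schedule and an expert. For example,
regrets $r^1,r^2$ per round can be guaranteed for two different exponents
if and only if $\sqrt{r^1}+\sqrt{r^2}\ge1$. Thus \emph{every} master with
the guarantee of \cite{PH05a} for one exponent has only the trivial
worst-case guarantee for any other. Thirdly, we characterize the families
of schedules for which the price is zero.

Section~\ref{sec:alg} gives the setup and the algorithm, and
Section~\ref{sec:analysis} its analysis. Section~\ref{sec:sep} contains
the exact trade-off and the consequence for universal masters.
Section~\ref{sec:zero} treats vanishing regret, and Section~\ref{sec:disc}
concludes.

\section{The Algorithm}
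\label{sec:alg}

In each round $t=1,2,\ldots$ the master takes an action $y_t$ and receives
a loss $\ell_t\in[0,1]$, possibly with an observation. An
\emph{environment} specifies these as arbitrary functions of
$y_1,\ldots,y_t$. An \emph{expert} maps histories to actions; it is
\emph{constant} if it always recommends the same action. The master may
randomize, and it sees only its own losses. Environments and experts are
deterministic. Our upper bounds extend to randomized ones by fixing their
coins.

A \emph{schedule} $P$ is a partition of the rounds into finite intervals,
called \emph{periods}. The boundaries between periods are \emph{cuts}. Let
$s_P(t)$ be the first round of the period containing $t$. Let $N_P(T)$ be
the number of periods meeting $[1,T]$, and $b_P(T)$ their maximal length.
We always require $b_P(T)=o(T)$. In the \emph{power schedule} with exponent
$\beta\ge0$, the $u$th period has length $\lfloor u^\beta\rfloor$.

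Let $\ell_t^{P,i}$ be the loss in round $t$ on the history that equals the
actual one before round $s_P(t)$ and follows expert $i$ from then on. This
number is determined before round $s_P(t)$ is played. The \emph{regret} is
\[
 R_T^{P,i}=\sum_{t=1}^T\big(\ell_t-\ell_t^{P,i}\big).
\]
For $\beta=0$ this is the standard regret, and for $\beta=1/16$ it is the
quantity bounded in \cite[Section~5]{PH05a}. Note that inserting a cut
changes the regret by at most the length of the period that is cut.

Given schedules $P_1,P_2,\ldots$, we write $j$ for $P_j$ in indices, and
$a=(j,i)$ for a \emph{pair} of a schedule and an expert. A \emph{budget}
assigns a number $r^a\in[0,1]$ to each pair. A master \emph{attains} the
budget if
\[
 \limsup_{T\to\infty}\tfrac1T\,\E R_T^a\le r^a
 \quad\text{for every pair $a$ and every environment.}
\]
Until Section~\ref{sec:sep}, budgets depend only on the schedule,
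$r^{j,i}=r^j$. We call such a budget \emph{affordable} if
\begin{equation}\label{eq:afford}
 \sum_j\mu^jr^j\ \ge\ \prod_j(1-\mu^j)
 \quad\text{for every finitely supported probability vector $\mu$.}
\end{equation}
By the inequality of arithmetic and geometric means, the constant budget
$(1-1/k)^k$ is affordable for $k$ schedules. Hence $1/\e$ is affordable
for any number of schedules.

Consider first $k$ schedules, $n$ experts, $K=kn$ pairs and a horizon $T$.
Truncate the schedules at $T$, and let the integer $B$ bound the lengths
of their periods. The algorithm \Relay\ in Figure~\ref{fig:relay} has a
learning rate $\eta>0$, and we put $\gamma=\eta B$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
For $t=1,\ldots,T$:
\begin{enumerate}
\item Let $\lambda_t$ be the distribution on pairs with
$\lambda_t^a\propto\exp(-\eta\sum_{u<t}g_u^a)$.
\item For each $j$ such that a period of $P_j$ begins at $t$,
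independently give that period the label $i$ with probability
$\lambda_t^{j,i}$, and no label with the remaining probability.
\item Among the labelled periods containing $t$, give control to the one
that \emph{ends last}, breaking ties in favor of smaller $j$. If it
belongs to $P_j$ and has label $i$, set $A_t=(j,i)$ and follow expert $i$.
If there is no such period, call the round \emph{idle}, set $A_t=\bot$,
and follow expert $1$.
\item For each pair $a=(j,i)$, set
\[
 \hat\ell_t^a=\frac{\one\{A_t=a\}\,\ell_t}{\lambda^a_{s_j(t)}+\gamma}
 \qquad\text{and}\qquad g_t^a=\hat\ell_t^a+r^a .
\]
\end{enumerate}
\end{minipage}}
\caption{The algorithm \Relay.}
\label{fig:relay}
\end{figure}

The idea is as follows. In a round that is not idle, the master suffers
exactly the loss of one of its competitors, and this loss is charged to
that competitor. If the schedules have total weights $\mu^j$, a round is
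idle with probability about $\prod_j(1-\mu^j)$. Condition
\eqref{eq:afford} lets the budget pay for these rounds. A labelled period
may be interrupted or never get control, so the estimates can be far too
small. This is harmless, since the analysis needs only an upper bound on
them.

The remaining ingredients are standard. The weights are those of Exp3
\cite{ACFS02}, the term $\gamma$ is implicit exploration as analyzed by
Neu \cite{Neu15}, and meeting a vector of targets through weighted
averages goes back to Blackwell \cite{Bla56}. We use the basic inequality
for exponential weights (see \cite[proof of Theorem~3.1]{BC12}): if
$G_1,G_2,\ldots\in[0,\infty)^K$ and
$\lambda_u^a\propto\exp(-\eta\sum_{u'<u}G_{u'}^a)$, then for all $a$ and
$\tau$,
\begin{equation}\label{eq:hedge}
 \sum_{u\le\tau}\ip{\lambda_u}{G_u}\le\sum_{u\le\tau}G_u^a+\frac{\ln K}{\eta}
 +\frac\eta2\sum_{u\le\tau}\ip{\lambda_u}{G_u^2},
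\end{equation}
where the square is taken coordinatewise.

\section{Analysis for Arbitrary Schedules}
\label{sec:analysis}

In this section $r$ is affordable. In the lemmas we assume $\gamma\le1/5$.
Let $\delta\in(0,1)$ and $\Lambda=\ln(4K/\delta)$. Let $\F_t$ be generated
by the master's coins in rounds $1,\ldots,t$; it is trivial for $t\le0$.
We prove the chain
\[
 \sum_t\ell_t\ \lesssim\ \sum_{t\text{ not idle}}\ell_t+\sum_t\ip{\lambda_t}{r}
 \ \lesssim\ \sum_t(\hat\ell_t^a+r^a)\ \lesssim\ \sum_t(\ell_t^a+r^a),
\]
where $\lesssim$ hides additive error terms. Two preparations come first.
The first is the reason for the rule in step~3.

\begin{Lemma}\label{lem:control}
If $A_t=a$, then $\ell_t=\ell_t^a$.
\end{Lemma}

\begin{proof}
Let the period $I$ have control at $t$, and let $u\in I$ with $u\le t$.
Step~3 ranks the periods by a fixed total order. A labelled period that
contains $u$ and outranks $I$ ends no earlier than $I$. It would therefore
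contain $t$, which is impossible. So $I$ has had control ever since its
first round.
\end{proof}

The second says that the weights move slowly. Such arguments are known
from bandits with delayed feedback \cite{CGMM16}.

\begin{Lemma}\label{lem:stable}
For all $t$ and $a=(j,i)$, with $s=s_j(t)$,
\[
 \ip{\lambda_t}{g_t}\le3,\qquad
 \lambda_s^a-2\gamma\le\lambda_t^a\le2\lambda_s^a,\qquad
 \sum_{a'}\big(\lambda_t^{a'}-\lambda_{t+1}^{a'}\big)^+\le3\eta .
\]
\end{Lemma}

\begin{proof}
We have $\lambda_{u+1}^a=\lambda_u^a\e^{-\eta g_u^a}/Z_u$, where
$\e^{-\eta\ip{\lambda_u}{g_u}}\le Z_u\le1$ by Jensen's inequality. Suppose
that $\ip{\lambda_u}{g_u}\le3$ for all $u<t$. Since $t-s<B$, we get
$\lambda_t^a\le\e^{3\gamma}\lambda_s^a\le2\lambda_s^a$. At most one
coordinate of $\hat\ell_t$ is nonzero, so $\ip{\lambda_t}{g_t}\le2+1$.
This proves the first assertion and the upper bound on $\lambda_t^a$ by
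induction.

From $Z_u\le1$ we get
$\lambda_t^a\ge\lambda_s^a(1-\eta\sum_{s\le u<t}g_u^a)$. For these $u$ we
have $s_j(u)=s$ and thus $\lambda_s^ag_u^a\le2$, which gives the lower
bound. Likewise
$\lambda_t^{a'}-\lambda_{t+1}^{a'}\le\eta\lambda_t^{a'}g_t^{a'}$, and
summing gives the last assertion.
\end{proof}

\begin{Lemma}[The budget pays for idle rounds]\label{lem:idle}
With probability at least $1-\delta/2$, for all $\tau\le T$ the number of
idle rounds up to $\tau$ is at most
\[
 \sum_{t\le\tau}\ip{\lambda_t}{r}+6\gamma T+\sqrt{8BT\Lambda}+B .
\]
\end{Lemma}

\begin{proof}
Put $\mu_u^j=\sum_i\lambda_u^{j,i}$. Fix $t$, and let
$t_0=\max\{1,t-B+1\}$ and $s_j=s_j(t)\ge t_0$. We may assume that the
$P_j$-period containing $t$ is labelled if and only if
$U_j<\mu_{s_j}^j$, where $U_j$ is a fresh uniform variable on $[0,1]$
drawn in round $s_j$. If $t$ is idle, then either $U_j\ge\mu_{t_0}^j$ for
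all $j$, or $\mu_{s_j}^j\le U_j<\mu_{t_0}^j$ for some $j$.

Condition on $\F_{t-B}$, which determines $\lambda_{t_0}$. The first event
has probability $\prod_j(1-\mu_{t_0}^j)\le\ip{\lambda_{t_0}}{r}$, by
\eqref{eq:afford}. Since $U_j$ is independent of $\F_{s_j-1}$, the
probability of the second is at most the conditional expectation of
\[
 \sum_j\big(\mu_{t_0}^j-\mu_{s_j}^j\big)^+
 \le\sum_{u=t_0}^{t-1}\sum_a\big(\lambda_u^a-\lambda_{u+1}^a\big)^+\le3\gamma .
\]
The same double sum bounds $\ip{\lambda_{t_0}-\lambda_t}{r}$. So
$p_t=\Prob[t\text{ is idle}\mid\F_{t-B}]$ satisfies
$p_t\le\ip{\lambda_t}{r}+6\gamma$ on every path.

Let $X_u$ be the sum of $\one\{t\text{ is idle}\}-p_t$ over
$(u-1)B<t\le uB$, for $1\le u\le T/B$. Then $|X_u|\le B$, the variable
$X_u$ is $\F_{uB}$-measurable, and $\E[X_u\mid\F_{(u-2)B}]=0$. Hence the
even and the odd $u$ give two martingales. By the maximal form of Azuma's
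inequality, each stays below $\sqrt{2BT\Lambda}$ with probability at least
$1-\delta/4$. An incomplete last segment adds at most $B$.
\end{proof}

\begin{Lemma}[Exponential weights]\label{lem:weights}
For all $a$ and $\tau\le T$,
\[
 \sum_{t\le\tau\text{ not idle}}\ell_t+\sum_{t\le\tau}\ip{\lambda_t}{r}
 \le\sum_{t\le\tau}g_t^a+\frac{\ln K}\eta
 +\frac92\gamma\sum_{t\le\tau}\sum_{a'}g_t^{a'} .
\]
\end{Lemma}

\begin{proof}
If $A_t=a'=(j,i)$, then Lemma~\ref{lem:stable} gives
\[
 \ell_t=(\lambda_{s_j(t)}^{a'}+\gamma)\hat\ell_t^{a'}
 \le\ip{\lambda_t}{\hat\ell_t}+3\gamma g_t^{a'}.
\]
The same lemma gives $\ip{\lambda_t}{g_t^2}\le3\sum_{a'}g_t^{a'}$ in every
round. Now apply \eqref{eq:hedge} to the vectors $g_t$, and use
$\eta\le\gamma$.
\end{proof}

The next lemma adapts the argument of \cite{Neu15} to periods.

\begin{Lemma}[Estimated and true losses]\label{lem:est}
With probability at least $1-\delta/2$, for all $a$ and $\tau\le T$,
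\[
 \sum_{t\le\tau}\hat\ell_t^a\le\sum_{t\le\tau}\ell_t^a+B+\Lambda/\eta .
\]
\end{Lemma}

\begin{proof}
Let $a=(j,i)$, and let $I$ be a period of $P_j$ with first round $s$. Both
$p=\lambda_s^a$ and $x=\eta\sum_{t\in I}\ell_t^a\in[0,\gamma]$ are
$\F_{s-1}$-measurable. By Lemma~\ref{lem:control},
$\eta\sum_{t\in I}\hat\ell_t^a$ is at most $x/(p+\gamma)$ if $I$ gets the
label $i$, and it is zero otherwise. Using $\e^z-1\le z/(1-z)$ for
$0\le z<1$,
\[
 \E\Big[\exp\Big(\eta\sum_{t\in I}\hat\ell_t^a\Big)\,\Big|\,\F_{s-1}\Big]
 \le1+\frac{px}{p+\gamma-x}\le1+x\le\e^x .
\]
So $\exp(\eta\sum_{t\le\tau}(\hat\ell_t^a-\ell_t^a))$ is a supermartingale
as $\tau$ runs through the ends of the periods of $P_j$. By Ville's
inequality, it ever exceeds $\e^\Lambda$ with probability at most
$\delta/(4K)$. Take a union bound over $a$. For any other $\tau$, pass to
the end of its period, which adds at most $B$ to the true loss.
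\end{proof}

We now put the pieces together.

\begin{Theorem}[\Relay\ in an arbitrary environment]\label{th:relay}
Let $r$ be affordable and $\eta=\sqrt{\Lambda/(KBT)}$. In every
environment, with probability at least $1-\delta$,
\[
 R_\tau^{j,i}\le r^j\tau+25\sqrt{knBT\ln(4kn/\delta)}
 \qquad\text{for all $j$, $i$ and $\tau\le T$.}
\]
\end{Theorem}

\begin{proof}
Let $D=\sqrt{KBT\Lambda}$, so that $\Lambda/\eta=\gamma KT=D$. If $D>T/25$
there is nothing to prove. Otherwise $\gamma\le1/25$ and $B\le D$. On the
event of Lemma~\ref{lem:est}, we have
$\sum_t\sum_{a'}g_t^{a'}\le K(2T+2D)\le2.1KT$. The error terms of Lemmas
\ref{lem:idle}, \ref{lem:weights} and \ref{lem:est} are then at most
$10D$, $11D$ and $2D$, respectively.
\end{proof}

For $k=1$ we may take $r=0$. The theorem then gives the usual bound for a
bandit game with $T/B$ steps and losses in $[0,B]$. Infinite families are
handled by admitting their members gradually, as is done for experts in
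\cite{PH05a}.

\begin{Cor}\label{cor:countable}
For countably many schedules and countably many experts, every affordable
budget is attained by some master. In particular, $1/\e$ is always
attainable, and $(1-1/k)^k$ is attainable for $k$ schedules. If
$b_j(T)=o(T/\ln\ln T)$ for each $j$, then the master can be chosen so that
also $\limsup_TR_T^{j,i}/T\le r^j$ almost surely.
\end{Cor}

\begin{proof}
Restart \Relay\ on each epoch $[2^h,2^{h+1})$, with the first $m_h\ge2$
schedules and experts (or all, if there are fewer) and with
$\delta_h=1/m_h$. The budget remains affordable for a subfamily. Put
$B_h=\max_{j\le m_h}b_j(2^{h+1})$. Since each $b_j$ is sublinear, we can let
$m_h\to\infty$ so slowly that
\begin{equation}\label{eq:slow}
 m_h^2B_h\ln(4m_h^2/\delta_h)=o(2^h).
\end{equation}
A fixed pair takes part in all but finitely many epochs, and the cut at
$2^h$ changes its regret by at most $B_h$. By Theorem~\ref{th:relay}, its
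expected regret on any initial part of epoch $h$ exceeds the budget by at
most $o(2^h)$. These terms sum to $o(T)$.

Under the stronger assumption, \eqref{eq:slow} can be met with
$\delta_h=(h+2)^{-2}$. By the Borel--Cantelli lemma, the bound of
Theorem~\ref{th:relay} then almost surely fails in only finitely many
epochs.
\end{proof}

\section{Separated Schedules and a Universal Master Algorithm}
\label{sec:sep}

Call $P_1,\ldots,P_k$ \emph{separated} if $b_j(T)N_{j'}(T)=o(T)$ whenever
$j<j'$. A power schedule has $b(T)=\Theta(T^{\beta/(1+\beta)})$ and
$N(T)=\Theta(T^{1/(1+\beta)})$, so power schedules with strictly
increasing exponents are separated. For separated schedules and $n$
experts we determine all attainable budgets, including those that depend
on the expert.

Insert into each $P_j$ the cuts of all $P_{j'}$ with $j'>j$. This changes
each regret by $o(T)$, uniformly over environments and action sequences,
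and the schedules stay separated. We may therefore assume that they are
\emph{nested}: every cut of $P_{j+1}$ is a cut of $P_j$.

For a distribution $\lambda$ on pairs, define
\[
 v^{j,i}=1-\sum_{j'<j}\lambda^{j',i},\qquad
 \alpha^{j,i}=\frac{\lambda^{j,i}}{v^{j,i}},\qquad
 W_j=\prod_{j'\le j}\Big(1-\sum_i\alpha^{j',i}\Big),
\]
with $W_0=1$, and put $W(\lambda)=W_k$. We consider only those $\lambda$
for which all $v^{j,i}$, $j\le k$, are positive; this includes every
$\lambda$ of full support. Since $v^{j,i}\ge\sum_{i'}\lambda^{j,i'}$, we
have $\sum_i\alpha^{j,i}\le1$. Moreover, by telescoping,
\begin{equation}\label{eq:tele}
 \prod_{j'\le j}(1-\alpha^{j',i})=1-\sum_{j'\le j}\lambda^{j',i}.
\end{equation}

The upper bound refines \Relay. While expert $i$ controls a long period,
the master also observes the loss of $i$ for every finer schedule.

\begin{Lemma}[Upper bound]\label{lem:upper}
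Let the schedules be nested, with periods of length at most $B$ in
$[1,T]$, and let $\ip\lambda r\ge W(\lambda)$ for all $\lambda$. Then some
master satisfies $\E R_\tau^a\le r^a\tau+\sqrt{8KBT\ln K}$ for all $a$,
all $\tau\le T$ and all environments.
\end{Lemma}

\begin{proof}
The case $K=1$ is trivial. At the start of each period of $P_k$, compute
$\lambda$ as in step~1 of \Relay, and keep it fixed during that period.
Independently give each $P_j$-period inside it the label $i$ with
probability $\alpha^{j,i}$. In round $t$, let $J$ be the largest index
whose current period is labelled, and follow its label $i$. By nestedness,
this period has control throughout its length. Set
\[
 \hat\ell_t^{J,i}=\ell_t/\alpha^{J,i},\qquad
 \hat\ell_t^{j,i}=\ell_t\quad\text{for }j<J,
\]
and let all other estimates be zero. If no current period is labelled, the
round is idle and $\hat\ell_t=0$. As before, $g_t=\hat\ell_t+r$.

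In a round that is not idle,
$\ip\lambda{\hat\ell_t}=v^{J,i}\ell_t+(1-v^{J,i})\ell_t=\ell_t$. Given the
past at the start of the $P_k$-period, a round in it is idle with
probability $W(\lambda)\le\ip\lambda r$. Hence
$\E\ell_t\le\E\ip\lambda{g_t}$.

Next we show $\E\hat\ell_t^{j,i}\le\E\ell_t^{j,i}$. Condition on the past
before $s_j(t)$ and on the labels of the periods of $P_{j+1},\ldots,P_k$
containing $t$. This fixes $\ell_t^{j,i}$. If one of these periods is
labelled, then $\hat\ell_t^{j,i}$ is $0$ or $\ell_t^{j,i}$. If none is,
then it equals $\ell_t^{j,i}/\alpha^{j,i}$ with probability $\alpha^{j,i}$
and is zero otherwise.

Apply \eqref{eq:hedge} to the vectors $G_I=\sum_{t\in I,\,t\le\tau}g_t$,
where $I$ runs through the periods of $P_k$. Since $\lambda^ag_t^a\le2$,
we have $\ip\lambda{G_I^2}\le2B\sum_aG_I^a$, and these terms have total
expectation at most $4KBT$. Thus
$\E R_\tau^a\le r^a\tau+(\ln K)/\eta+2\eta KBT$. Choose
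$\eta=\sqrt{\ln K/(2KBT)}$.
\end{proof}

For the lower bound, the environment sets a price for keeping to one
action throughout a period of each scale. Abandoning the action earns a
stretch without loss, which ends with the current period of the next finer
schedule. The master can collect this reward only rarely. A competitor
with a finer schedule starts afresh from the master's history each time,
and so collects it again and again.

\begin{Lemma}[Lower bound]\label{lem:lower}
Let the schedules be nested and separated. Let the actions be
$1,\ldots,n$, and let expert $i$ always play $i$. For every $\lambda$
there is an environment in which every action sequence satisfies
\[
 \sum_a\lambda^aR_T^a\ \ge\ W(\lambda)T-4\sum_{j=2}^kN_j(T)b_{j-1}(T)
 \ =\ W(\lambda)T-o(T).
\]
\end{Lemma}

\begin{proof}
Put $c^{0,i}=1$, and $c^{j,i}=W_{j-1}/v^{j,i}$ for $1\le j\le k$. By
\eqref{eq:tele} we have $W_{j-1}\le v^{j,i}$, so $c^{j,i}\in[0,1]$. Also,
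\begin{equation}\label{eq:step}
 \sum_i\lambda^{j,i}c^{j,i}=W_{j-1}\sum_i\alpha^{j,i}=W_{j-1}-W_j .
\end{equation}

The \emph{level} of round $t$ is the largest $j$ such that the actions are
constant on $[s_j(t),t]$, or $0$ if there is no such $j$. The \emph{break}
of a period, if there is one, is its first round whose action differs from
the period's first action. Round $t$ is \emph{free} if, for some $j\ge2$,
the $P_j$-period containing $t$ has its break in $[s_{j-1}(t),t]$. Let the
loss be $0$ in a free round, and $c^{J,y_t}$ in any other round of level
$J$. This depends only on $y_1,\ldots,y_t$.

Fix an action sequence. Call $t$ \emph{regular} if it is not free and
$s_j(t)<s_{j-1}(t)$ for all $j\ge2$. Any other round lies, for some
$j\ge2$, either in the first $P_{j-1}$-period of its $P_j$-period or in
the one containing the break. So at most
$2\sum_{j\ge2}N_j(T)b_{j-1}(T)$ rounds up to $T$ are not regular. Each of
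them contributes at least $-1\ge W_k-2$ to the weighted regret. It remains
to show that a regular round contributes at least $W_k$.

Let $t$ be regular, with level $J$ and action $y$, so that
$\ell_t=c^{J,y}$. There are three kinds of pairs $(j,i)$.
\begin{itemize}
\item Let $j<J$ and $i=y$. The competitor's history is the actual one, so
$\ell_t^{j,i}=c^{J,y}$.
\item Let $j<J$ and $i\ne y$. We have $s_J(t)<s_{J-1}(t)\le s_j(t)$. In
the competitor's history the $P_J$-period has its break at $s_j(t)$. So
$t$ is free there, and $\ell_t^{j,i}=0$.
\item Let $j\ge J$. If $j<k$, the actual $P_{j+1}$-period has had its
break by round $t$. Since $t$ is not free, the break lies before $s_j(t)$.
Thus $t$ has level exactly $j$ in the competitor's history, and this is
also true if $j=k$. Hence $\ell_t^{j,i}\le c^{j,i}$.
\end{itemize}
For $J\ge1$, these cases and \eqref{eq:step} give
\[
 \ell_t-\sum_a\lambda^a\ell_t^a\ \ge\ v^{J,y}c^{J,y}-\sum_{j=J}^k(W_{j-1}-W_j)
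 \ =\ W_{J-1}-(W_{J-1}-W_k)\ =\ W_k .
\]
For $J=0$ only the third case occurs, and we get $1-(W_0-W_k)=W_k$.
\end{proof}

\begin{Theorem}[The exact frontier]\label{th:frontier}
Let $P_1,\ldots,P_k$ be separated. A budget $r\in[0,1]^{k\times n}$ is
attainable for every class of $n$ experts if and only if, for all
$\lambda$,
\[
 \sum_{j,i}\lambda^{j,i}r^{j,i}\ \ge\
 \prod_{j=1}^k\bigg(1-\sum_{i=1}^n
 \frac{\lambda^{j,i}}{1-\sum_{j'<j}\lambda^{j',i}}\bigg).
\]
The condition is necessary already for $n$ constant experts.
\end{Theorem}

\begin{proof}
For sufficiency, restart the master of Lemma~\ref{lem:upper} at the rounds
$2^h$, as in Corollary~\ref{cor:countable}. For necessity, take
expectations in Lemma~\ref{lem:lower}. A master attaining $r$ gives
$\ip\lambda r\ge\limsup_T\frac1T\sum_a\lambda^a\E R_T^a\ge W(\lambda)$.
\end{proof}

\begin{Cor}\label{cor:values}
Consider $k$ separated schedules, and attainability for every class of $n$
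experts.
\begin{enumerate}
\item[(i)] The least attainable constant budget is $(1-1/m)^m$, where
$m=\min\{k,n\}$.
\item[(ii)] If $n\ge k$, a budget depending only on the schedule is
attainable if and only if it is affordable.
\item[(iii)] If $k=2\le n$, such a budget is attainable if and only if
$\sqrt{r^1}+\sqrt{r^2}\ge1$.
\end{enumerate}
\end{Cor}

\begin{proof}
We have
\[
 W(\lambda)\le\prod_j\Big(1-\sum_i\lambda^{j,i}\Big)
 \qquad\text{and}\qquad
 W(\lambda)\le\prod_{j,i}(1-\alpha^{j,i})=\prod_i\Big(1-\sum_j\lambda^{j,i}\Big).
\]
The first bound follows from $\alpha^{j,i}\ge\lambda^{j,i}$, and the
second from $1-\sum_i\alpha^{j,i}\le\prod_i(1-\alpha^{j,i})$ and
\eqref{eq:tele}. Both are equalities if $\lambda$ is supported on the
pairs $(j,j)$ and is not a point mass. Point masses impose no restriction
in \eqref{eq:afford}. This gives (ii). It also gives (i): the two bounds
yield $W\le(1-1/m)^m$, with equality for $m\ge2$ at the uniform
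distribution on $(1,1),\ldots,(m,m)$. For $k=2$, condition
\eqref{eq:afford} reads $r^1/(1-\mu)+r^2/\mu\ge1$ for $0<\mu<1$, and the
infimum of the left side is $(\sqrt{r^1}+\sqrt{r^2})^2$.
\end{proof}

By (ii), no budget can be added to Corollary~\ref{cor:countable} for $k$
general schedules. By (i), with two experts, such as ``cooperate'' and
``defect'', the price is $1/4$ for any finite set of two or more
exponents.

We turn to the universal expert class of \cite{PH05a}, which has one
expert for each program of a universal Turing machine.

\begin{Cor}[Universal master]\label{cor:universal}
Take binary actions, the universal expert class, and all computable
schedules. The least attainable constant budget is $1/\e$.
\end{Cor}

\begin{proof}
Both families are countable, so Corollary~\ref{cor:countable} gives the
upper bound. For the lower bound let $k=n=2^q$ with $q\ge1$, and take the
power schedules with exponents $1,\ldots,k$. Apply Lemma~\ref{lem:lower}
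to their nested refinements, with $\lambda$ uniform on the pairs $(j,j)$.

Now replace each round by a group of $q$ rounds, whose binary actions
spell one of the $n$ original actions. Stretch the schedules accordingly.
Expert $i$ becomes the computable strategy that repeats the code word of
$i$. Charge the original loss of round $t$ in every round of group $t+1$,
and nothing in the first group. The loss of pair $(j,i)$ in each round of
group $t+1$ is then the original $\ell_t^{j,i}$, unless $t+1$ begins a
period of $P_j$. These exceptions number $o(T)$. So no constant below
$(1-1/k)^k$ is attainable. Let $q\to\infty$.
\end{proof}

\section{Schedules that Admit Vanishing Regret}
\label{sec:zero}

For schedules $P$ and $Q$, truncated to $[1,T]$, put
\[
 d_T(P,Q)=\sum_{I\in P}\Big(|I|-\max_{I'\in Q}|I\cap I'|\Big).
\]
The sum $d_T(P,Q)+d_T(Q,P)$ is van Dongen's distance between partitions
\cite{Don00}. Call $P$ and $Q$ \emph{equivalent} if it is $o(T)$. For a
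power schedule with $\beta>0$, delaying the start of every period by one
round gives an equivalent schedule. Merging the periods in pairs does not.

Even equivalent schedules call for a new master. Let $Q$ be such a delayed
copy of $P$, take $n$ distinct constant experts, and let
$\ell_t=\one\{y_t=y_{s_P(t)}\}$. A master that changes experts only at the
cuts of $P$ always loses $1$. Its regret for $Q$, averaged over the
experts, is $(1-1/n)T-o(T)$. We avoid this by playing a stationary
distribution, as in the reductions for swap regret and its relatives
\cite{BM07,GGM08}.

\begin{Lemma}[Close schedules]\label{lem:close}
For $k$ schedules with periods of length at most $B$ in $[1,T]$, some
master satisfies, for all $a$, all $\tau\le T$ and all environments,
\[
 \E R_\tau^a\le2\sum_{j,j'}d_T(P_j,P_{j'})+\sqrt{2KBT\ln K}+B .
\]
\end{Lemma}

\begin{proof}
Assume $K\ge2$. A \emph{cell} is an interval of the common refinement of
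the schedules. It is \emph{dominant} if it makes up more than half of each
of the $k$ periods containing it. For $I\in P_j$, let
$\Delta(I)=\sum_{j'}(|I|-\max_{I'\in P_{j'}}|I\cap I'|)$. Intersecting the
maximizers shows that the largest cell in $I$ misses at most $\Delta(I)$
rounds of $I$. So at most $2\Delta(I)$ rounds of $I$ lie in cells of size
at most $|I|/2$. Consequently, at most $2\sum_{j,j'}d_T(P_j,P_{j'})$ rounds
lie outside dominant cells. We bound the regret trivially in these rounds
and in a cell that is incomplete at time $\tau$.

For a dominant cell $C$, let $s_j(C)$ be the start of the $P_j$-period
containing it. The \emph{frame} of $C$ runs from $\min_js_j(C)$ to the end
of $C$. No period contains two dominant cells, so the frames are disjoint.
Outside the frames the master acts arbitrarily.

A \emph{plan} $Z$ names an expert for each round of the frame. Given the
history before the frame, let $L(Z)$ be the loss on $C$ if $Z$ is
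executed. For $a=(j,i)$, let $\phi_aZ$ be $Z$ with all entries from
$s_j(C)$ on replaced by $i$. If the master executes $Y$, then
$\sum_{t\in C}\ell_t^a=L(\phi_aY)$.

Let $\lambda$ be the exponential weights formed from the estimates $G$ of
the earlier frames, defined below. Let $\pi$ be a stationary distribution
of the finite Markov chain $Z\mapsto\phi_AZ$ with $A\sim\lambda$. The
master draws $Z\sim\pi$ and $A\sim\lambda$ independently, executes
$Y=\phi_AZ$, and sets $G^a=\one\{A=a\}L(Y)/\lambda^a$. Since $Y$ also has
law $\pi$, conditionally on the past we have
\[
 \E G^a=\E L(\phi_aZ)=\E L(\phi_aY),\qquad
 \ip\lambda G=L(Y),\qquad \E\ip\lambda{G^2}\le K|C|^2 .
\]
By \eqref{eq:hedge}, the expected regret on the completed dominant cells
is at most $(\ln K)/\eta+\eta KBT/2$. Choose $\eta=\sqrt{2\ln K/(KBT)}$.
\end{proof}

\begin{Lemma}[Distant schedules]\label{lem:far}
Let the experts be the constant actions $0$ and $1$. For any schedules $P$
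and $Q$ there is an environment in which every action sequence satisfies
$R_T^{P,0}+R_T^{Q,1}\ge d_T(P,Q)/4$ whenever $T$ ends a period of $P$.
\end{Lemma}

\begin{proof}
The cuts of $Q$ divide a period $I$ of $P$ into pieces. Take the piece
containing a middle round of $I$. Let $x$ rounds of $I$ precede this piece
and $z$ follow it, and put $u=\max\{x,z\}\le|I|/2$. Then
$2u\ge|I|-\max_{I'\in Q}|I\cap I'|$. If $u>0$, some cut of $Q$ has at
least $u$ rounds of $I$ on either side. Let the loss be $(1-y_t)/2$ in the
$u$ rounds just before this cut, and $y_{t-u}$ in the $u$ rounds just
after it. All other losses are zero.

Suppose that action $1$ is played $w$ times in the $u$ rounds before the
cut. The actual loss on $I$ is $(u+w)/2$, and the pair $(P,0)$ loses
$u/2$. The pair $(Q,1)$ loses nothing before the cut and $w$ after it,
since there it inherits the actual actions from before the cut. So the two
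regrets on $I$ are $w/2$ and $(u-w)/2$, with sum $u/2$. Now sum over $I$.
\end{proof}

\begin{Theorem}[Vanishing regret]\label{th:zero}
For a countable family of schedules, the zero budget is attainable for
every countable expert class if and only if the schedules are pairwise
equivalent. The condition is necessary already for two constant experts.
\end{Theorem}

\begin{proof}
If $\limsup_Td_T(P,Q)/T>0$, then the same holds along the ends of the
periods of $P$, because $d_T$ is nondecreasing and $b_P(T)=o(T)$. So
Lemma~\ref{lem:far} gives necessity. For sufficiency, use
Lemma~\ref{lem:close} on the epochs of Corollary~\ref{cor:countable}.
Restricting two partitions to an epoch does not increase $d$. For a fixed
number of schedules and experts, the bound for epoch $h$ is therefore
$o(2^h)$. This remains true if that number tends to infinity slowly
enough.
\end{proof}

The count of dominant cells also shows that equivalent schedules induce
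the same partition on a set of rounds of density one. The converse is
immediate from the definition of $d_T$.

\section{Discussion}
\label{sec:disc}

A master that is ``as good as every expert'' in arbitrary reactive
environments has committed itself to a schedule. By Theorem~\ref{th:zero},
it can have this property for essentially only one. By
Corollary~\ref{cor:values}(iii), insisting on it leaves no worst-case
guarantee at all on a separated time scale. A master that accepts positive
regret can serve all computable schedules, and the price never exceeds
$1/\e$. Bandit feedback contributes nothing to this constant, since the
lower bounds hold for known environments. Like the universal master of
\cite{PH05a}, the one in Corollary~\ref{cor:universal} is an idealization,
as its construction is not effective. For finite families, \Relay\ needs
$O(kn)$ arithmetic operations and one expert call per round.

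Some cases remain open. For $n<k$ experts and arbitrarily overlapping
schedules, our results place the worst-case price between $(1-1/n)^n$ and
$(1-1/k)^k$, but do not determine it. Nor do they give the exact price of
a particular family that is neither separated nor pairwise equivalent.
Finally, the environments of Lemma~\ref{lem:lower} are built around the
schedules and remember whole periods. It would be interesting to know the
price for natural classes between bounded memory and full generality.

\end{document}
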